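# Sharp order barriers for semismooth Newton preconditioners that invert a principal minor of the coarse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth Newton methods for box-constrained control problems lead to linear systems with principal minors of a Hessian. We determine the best approximation order of two-grid preconditioners that access the control-to-state operator only by solving with one principal minor of the coarse Hessian. The setting is that of multilinear elements on uniform grids in the unit cube of dimension $d\le 3$, with a fixed regularization parameter. Errors are worst-case over operators that smooth by two derivatives.

For arbitrary inactive sets and one coarse solve, the best order is exactly $4d/(d+4)$. The lower bound covers every coarse index set and all transfer operators that are independent of the control-to-state operator. The upper bound is attained by a positive definite preconditioner based on moment-preserving rounding, which extends to multigrid if the coarsest grid is fine enough. With $k$ solves the best order is $4dk/((2k-1)d+4)$, always below the discretization order two. For inactive sets of Lipschitz type and one solve, the best order is $\min(2,d)$, and it is one if the coarse index set is chosen by a local rule.

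## 1. Introduction

We study the limits of a multigrid preconditioning strategy for the problem

$$
\text{minimize }\ \tfrac12\|Ku-y_d\|^2+\tfrac\beta2\|u\|^2\qquad\text{subject to }\ a\le u\le b, \tag{1.1}
$$

where $K$ is a smoothing operator on $L^2(\Omega)$ and $\beta>0$. After discretization with mesh size $h$, each step of a semismooth Newton method (SSNM) requires a solve with a principal minor $G_I$ of the discrete version of $K^*K+\beta$. Here $I$ is the current set of inactive nodes.

Without the bounds in (1.1), Drăgănescu and Dupont [5] constructed preconditioners whose spectral distance $d_\sigma$ to the inverse Hessian is $O(h^2/\beta)$ for continuous piecewise linear elements. Drăgănescu and Petra [6] obtained a related result for interior point methods. For SSNMs, Drăgănescu [4] retains a coarse node when all fine nodes around it are inactive, in the spirit of Hoppe and Kornhuber [8]. His two-grid preconditioner $S$ satisfies

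$$
d_\sigma(S,G_I^{-1})\le C\beta^{-1}\bigl(h^2+\sqrt{\mu}\bigr) \tag{1.2}
$$

when the right side is small, where $\mu$ is the measure of the numerical boundary of the inactive domain. In the expected case $\mu\approx Ch$ the order is $1/2$, and [4] closes with the problem of reaching optimal order.

Drăgănescu and Saraswat [7] later used nonconforming coarse spaces to obtain the bound $C\beta^{-1}(h+\mu)$ for piecewise constant controls. This gives order one when $\mu\approx Ch$. To our knowledge no higher order has been published for this type of preconditioner. Neither estimate gives convergence uniformly over inactive sets.

The constructions in [4, 7] share a design. One selects a set $J$ of coarse nodes, solves with the corresponding principal minor $G_J$ of the coarse Hessian, and connects the grids by operators that do not involve $K$. The coarse problem is then of the same kind as the fine one, and $K$ can remain a black box. We determine the best order that this design permits, optimizing over $J$ and over all transfer operations.

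The table collects the main cases of Theorems 2.4 and 2.5. An entry $q$ means that, for fixed $\beta$, the best worst-case spectral distance is bounded above and below by multiples of $h^q$. The grids are uniform on $(0,1)^d$, and the worst case is taken over the operators in Condition 2.1. A rule for choosing $J$ is *local* if it inspects $I$ only within a bounded number of mesh widths of each coarse node.

| Inactive sets | Choice of $J$ | Coarse solves | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|---|
| all | arbitrary | $1$ | $4/5$ | $4/3$ | $12/7$ |
| all | arbitrary | $k$ | $\frac{4k}{2k+3}$ | $\frac{4k}{2k+1}$ | $\frac{12k}{6k+1}$ |
| $\mu\le C_0h$ | arbitrary | $1$ | $1$ | $4/3$ | $12/7$ |
| $\mu\le C_0h$ | local | $2$ | $2$ | $2$ | $2$ |
| Lipschitz type | local | $1$ | $1$ | $1$ | $1$ |
| Lipschitz type | arbitrary | $1$ | $1$ | $2$ | $2$ |

The fractional orders come from two competing requirements. The set $J$ must have nodes near those of $I$, since otherwise $G_J$ carries no information about the Hessian there. It must also have about the same mass as $I$, although a coarse node weighs as much as $2^d$ fine nodes. If $I$ contains a lattice of isolated nodes with spacing $\ell$, violating the first requirement costs $h^{d/2}\ell^{2-d/2}$, and violating the second costs $(h/\ell)^d$. These costs balance at $h^{4d/(d+4)}$.

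Several of our tools are classical. The elementary rounding step is the Carathéodory reduction used for quadrature by Davis [3], with the bounds $0$ and $1$ enforced as in Beck and Fiala [1]. Litterer and Lyons [10] localize such reductions to small patches. We apply them on a dyadic tree and use the preserved quadratic moments to build a contractive prolongation. Hiding bumps between sample points is a standard way to prove lower bounds for recovery problems [11]. Our lower bounds do not concern methods for the unreduced optimality system, such as [12], or constructions tailored to one particular $K$.

Section 2 contains the definitions, the construction and the main results. We prove the upper bounds in Section 3 and the lower bounds in Section 4. Section 5 treats the multigrid extension, and Section 6 gives conclusions.

## 2. Problem formulation and main results

### 2.1. Notation and discrete problem formulation

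Let $\Omega=(0,1)^d$ with $d\le3$, and let $0<\beta\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and put $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)$. Distances between points are taken in the maximum norm. A *dyadic number* is an integer power of two. The *dyadic cubes* of side $s\le1$ are the half-open cubes of the uniform partition of $[0,1)^d$. Scalars also denote multiples of the identity.

Let $h_j=2^{-j}h_0$, with $h_0\le1/2$ dyadic, and let $\mathcal N_j=h_j\mathbb Z^d\cap\Omega$. The space $V_j$ consists of the continuous piecewise multilinear functions that vanish on $\partial\Omega$. Its nodal basis is $\varphi_x^{(j)}$, $x\in\mathcal N_j$. As in [4], it carries the lumped inner product

$$
\langle u,v\rangle_j=h_j^d\sum_{x\in\mathcal N_j}u(x)v(x),
$$

whose norm $\|\cdot\|_j$ is uniformly equivalent to $\|\cdot\|$ on $V_j$. The operator $K$ is discretized by $K_j:V_j\to V_j$. The discrete Hessian is $G_j=K_j^*K_j+\beta$, with the adjoint taken in $\langle\cdot,\cdot\rangle_j$. We fix $\Lambda\ge1$ and consider all families of operators satisfying the following condition.

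**Condition 2.1.** For all $j\ge0$ and $u\in V_j$:

- **[a]** $K$ and $K^*$ map $L^2(\Omega)$ into $\mathcal H$ with norm at most $\Lambda$;
- **[b]** $\|Ku-K_ju\|_{H^m}\le\Lambda h_j^{2-m}\|u\|$ for $m=0,1$;
- **[c]** $\|K_ju\|_{L^\infty}\le\Lambda\|u\|$ and $\|K_j^*u\|_{L^\infty}\le\Lambda\|u\|$.

This is Condition 2.1 of [4], with the boundary values in [a] made explicit. They enter [4] through the negative-norm estimate in its Lemma 3.2(b). The standard example is $K=(-\Delta)^{-1}$.

Fix $j\ge1$ and write $h=h_j$. For a nonempty set $I\subseteq\mathcal N_j$, let $V(I)$ be the space of functions on $I$ with norm $\|v\|_I^2=h^d\sum_{y\in I}v(y)^2$. For $J\subseteq\mathcal N_{j-1}$, define $V(J)$ and $\|\cdot\|_J$ in the same way, with weight $(2h)^d$. Continuous functions are regarded as elements of these spaces by restriction. The principal minors $G_I$ of $G_j$ and $G_J$ of $G_{j-1}$ are symmetric and bounded below by $\beta$.

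Every $I$ is the inactive set of the solution of some discrete problem. Indeed, take $y_d=0$ and $u=G_j^{-1}\mathbf 1_{\mathcal N_j\setminus I}$, with bounds $a=u-\mathbf 1_I$ and $b=u+1$.

The *volume fraction* of a coarse node $x\in\mathcal N_{j-1}$ is

$$
\theta_0(x)=2^{-d}\sum_{y\in I}\varphi_x^{(j-1)}(y)\in[0,1]. \tag{2.1}
$$

We call $x$ *full* if $\theta_0(x)=1$. The coarse inactive set of [4] consists of the full nodes. A node is *fractional* for a weight function $\theta$ if $0<\theta(x)<1$.

Following [4], the inactive domain is the union of the supports of $\varphi_y^{(j)}$, $y\in I$. Its numerical boundary is obtained by removing those coarse elements that lie in it and whose vertices are all full or on $\partial\Omega$. We denote the measure of the numerical boundary by $\mu(I)$.

For operators $S$ and $R$ on $V(I)$, with $R$ symmetric positive definite, the spectral distance [5] is

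$$
d_\sigma(S,R)=\sup_{w\ne0}\left|\ln\frac{\langle Sw,w\rangle_I}{\langle Rw,w\rangle_I}\right|,
$$

where $w$ is complex. We set $d_\sigma(S,R)=\infty$ if the symmetric part of $S$ is not positive definite. On symmetric positive definite operators, $d_\sigma$ is a metric that is invariant under inversion. We use the lumped inner product because $G_I$ is symmetric in it. The lower bounds are proved for $\beta\|S-G_I^{-1}\|$, so they do not depend on this choice.

### 2.2. Preconditioners based on a principal minor

A *preconditioner of degree $k\ge1$* is an operator

$$
S=\mathfrak T(G_J^{-1}), \tag{2.2}
$$

where each entry of the matrix $\mathfrak T(R)$ is a polynomial of degree at most $k$ in the entries of $R$. The coefficients may depend in any way on $I,J,h,\beta$ and $\Lambda$, but not on $K$ or its discretizations. No sparsity, symmetry or stability is required of $\mathfrak T$.

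Any procedure made of $k$ solves with $G_J$ and linear operations independent of $K$ has this form. Both two-grid preconditioners of [4] have degree one. Define

$$
e_k(I,J)=\inf_{\mathfrak T}\ \sup_K\ d_\sigma\bigl(\mathfrak T(G_J^{-1}),G_I^{-1}\bigr),
$$

where the supremum is over all families satisfying Condition 2.1.

A *coarsening rule* is a map $I\mapsto J(I)$. It has *range* $r\in[h,1]$ if, for each coarse node $x$, membership of $x$ in $J(I)$ depends only on the part of $I$ within distance $r$ of $x$. Translation invariance is not required. The rule of [4] has range $h$, and every rule has range $1$. For a family $\mathfrak F$ of inactive sets, the best attainable error is

$$
\mathcal E_k(\mathfrak F,r)=\min_{\text{rules of range }r}\ \max_{I\in\mathfrak F}\ e_k(I,J(I)).
$$

We consider two families. The first is $\mathfrak F_\mu=\{I:\mu(I)\le\mu\}$, so that $\mathfrak F_1$ contains all inactive sets. The second, $\mathfrak R_M$, consists of the sets of *Lipschitz type*, defined by two properties:

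- **(R1)** for each dyadic $s\in[2h,1]$, at most $Ms^{1-d}$ dyadic cubes of side $s$ contain a node that is fractional for $\theta_0$;
- **(R2)** each node of $I$ is within distance $Mh$ of a coarse element whose vertices are all full.

If $D\subseteq\Omega$ is a Lipschitz domain, then $\mathcal N_j\cap D\in\mathfrak R_M$ for small $h$, with $M$ depending only on $D$. Indeed, fractional nodes lie within distance $h$ of $\partial D$, and (R2) follows from the interior cone condition.

### 2.3. The two-grid preconditioner

We obtain $J$ by rounding the volume fractions. Put $s_l=2^{l+1}h$, and choose a block size $s=s_L\le1$, where $L\ge0$. Let $m_d=\binom{d+2}{2}$ be the dimension of the space of polynomials of degree at most two.

**Algorithm 2.2 (coarse inactive set).**

1. Compute $\theta_0$ from (2.1).
2. For $l=1,\dots,L$, initialize $\theta_l=\theta_{l-1}$. In each dyadic cube $Q$ of side $s_l$, repeat the following while $Q$ has more than $m_d$ nodes that are fractional for $\theta_l$:
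   - choose a nonzero vector $\xi$, supported on these nodes, such that $\sum_x\xi(x)q(x)=0$ for all polynomials $q$ of degree at most two;
   - replace $\theta_l$ by $\theta_l+t\xi$, with the largest $t>0$ that keeps all values in $[0,1]$.
3. Set $J=\{x:\theta_L(x)>0\}$.

The vector $\xi$ exists by a dimension count, and we select it by a fixed procedure that uses only the data in $Q$. Each repetition reduces the number of fractional nodes, and values $0$ and $1$ are never changed. The resulting rule has range $s-h$.

Let $V(\theta)$ be the space of functions on the support of $\theta$, with norm $\|v\|_\theta^2=(2h)^d\sum_x\theta(x)v(x)^2$. Define $B_0:V(\theta_0)\to V(I)$ by

$$
(B_0v)(y)=\sum_x\varphi_x^{(j-1)}(y)\,v(x).
$$

Its range is spanned by truncated basis functions in the sense of Kornhuber [9].

For $l\ge1$ and a dyadic cube $Q$ of side $s_l$, let $\Phi_Q$ be the set of nodes in $Q$ that are fractional for $\theta_{l-1}$. By construction,

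$$
|\Phi_Q|\le2^dm_d,\qquad \sum_{x\in\Phi_Q}\bigl(\theta_l(x)-\theta_{l-1}(x)\bigr)q(x)=0\quad\text{if }\deg q\le2. \tag{2.3}
$$

Define $B_l:V(\theta_l)\to V(\theta_{l-1})$ as follows. On $\Phi_Q$, the function $B_lv$ is an affine function $q$ that minimizes $\sum_{\Phi_Q}\theta_l(v-q)^2$. At all other nodes, $B_lv=v$. Lemma 3.2 shows that this is well defined. With $\iota:V(J)\to V(\theta_L)$ the identity map, the prolongation is

$$
B=B_0B_1\cdots B_L\,\iota:\ V(J)\to V(I).
$$

There are $O(h^{-d})$ dyadic cubes in all, and by (2.3) each needs a bounded amount of work. Hence constructing $J$ and applying $B$ or $B^*$ take $O(h^{-d})$ arithmetic operations.

Finally, put $T=1-\beta G_J^{-1}$ and $E=1-B^*B$, and define

$$
S_k=\beta^{-1}\Bigl(1-B\sum_{i=0}^{k-1}(TE)^i\,TB^*\Bigr). \tag{2.4}
$$

Applying $S_k$ requires $k$ coarse solves. For $k=1$ we obtain

$$
S_1=BG_J^{-1}B^*+\beta^{-1}(1-BB^*), \tag{2.5}
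$$

which is the symmetric preconditioner of [4] with a different index set and prolongation.

### 2.4. Spectral distance estimation

Unless stated otherwise, $C$ depends only on $d,k,\Lambda$, and $c>0$ depends only on $d,k$.

**Theorem 2.3.** *Assume Condition 2.1. For every inactive set $I$ and every dyadic $s\in[2h,1]$, the operator $S_k$ is symmetric positive definite, and*

$$
d_\sigma(S_k,G_I^{-1})\le C\beta^{-k}\Bigl(h^{d/2}s^{2-d/2}+\min\{\mu(I),(h/s)^d\}^k\Bigr). \tag{2.6}
$$

To balance the two terms, define

$$
\gamma=\frac{4d}{(2k-1)d+4},\qquad s_*=h^{1-\gamma/d}.
$$

Then $0<\gamma<d$, and

$$
h^{d/2}s_*^{2-d/2}=(h/s_*)^{dk}=h^{k\gamma}. \tag{2.7}
$$

Our main result says that the best choice of $s$ in (2.6) is optimal among all preconditioners (2.2), up to factors depending on $d,k,\Lambda$ and $\beta$.

**Theorem 2.4.** *There are $C_0=C_0(d)$ and $h_*=h_*(d,k)>0$ with the following property. If $h\le h_*$, $C_0h\le\mu\le1$ and $h\le r\le1$, then*

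$$
c\,(h^2+\nu^k)\le\mathcal E_k(\mathfrak F_\mu,r)\le C\beta^{-k}(h^2+\nu^k),\qquad \nu=\min\{\mu,\ (h/r)^d+h^\gamma\}.
$$

Take $k=r=1$. For fixed $\beta$ and $\mu\ge C_0h$, the best possible replacement for $h^2+\sqrt\mu$ in (1.2) is then

$$
\min\{\mu,\ h^{4d/(d+4)}\}.
$$

Thus the hypothesis $\mu(I)\le C_0h$ does not suffice for order two with one coarse solve. Geometric regularity does suffice when $d\ge2$, but only with a nonlocal rule.

**Theorem 2.5.** *There is $M_0=M_0(d)$ such that, for $M\ge M_0$, sufficiently small $h$, and $h\le r\le1$,*

$$
c\,(h^2+h^dr^{1-d})\le\mathcal E_1(\mathfrak R_M,r)\le C'(h^2+h^dr^{1-d}).
$$

*Here $C'$ and the threshold for $h$ depend only on $d,\Lambda,M$ and $\beta$.*

A rule of range $O(h)$ therefore has order at most one on $\mathfrak R_M$. Order two requires $r$ to be bounded below when $d=2$, and to be at least of order $\sqrt h$ when $d=3$.

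## 3. Analysis of the two-grid preconditioner

We use standard facts about $H^2$ in dimension $d\le3$; see [2]. For a cube $Q$ of side $s$,

$$
\min_{q\text{ affine}}\|f-q\|_{L^\infty(Q)}\le Cs^{2-d/2}|f|_{H^2(Q)}. \tag{3.1}
$$

The Sobolev embeddings also give $\|f\|_{L^\infty}\le C\|f\|_{H^2}$ and $\|f^2\|_{H^2}\le C\|f\|_{H^2}^2$ on $\Omega$.

The functional $f\mapsto h_j^df(x)-\langle\varphi_x^{(j)},f\rangle$ vanishes on affine functions. Applying (3.1) on the support of each basis function and then the Cauchy–Schwarz inequality, we get

$$
|\langle u,f\rangle_j-\langle u,f\rangle|\le Ch_j^2\|u\|\,|f|_{H^2},\qquad u\in V_j,\ f\in H^2(\Omega). \tag{3.2}
$$

The constants in these estimates depend only on $d$.

We first express the discrete Hessian through point values of $K^*$.

**Lemma 3.1.** *Let $X_j:L^2(\Omega)\to(V_j,\langle\cdot,\cdot\rangle_j)$ map $v$ to the nodal interpolant of $K^*v$. Under Condition 2.1,*

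$$
\|X_j\|\le C,\qquad \|K_j^*K_j-X_jX_j^*\|\le Ch_j^2.
$$

*Proof.* The first bound follows from [a]. Let $u\in V_j$ with $\|u\|=1$, put $y=Ku$, and let $\tilde y$ be the nodal interpolant of $y$. By [a] and [b], both $\|y-\tilde y\|$ and $\|K_ju-\tilde y\|$ are $O(h_j^2)$. Using (3.2),

$$
\|K_ju\|_j^2=\langle\tilde y,y\rangle_j+O(h_j^2)=\|y\|^2+O(h_j^2).
$$

Moreover, $\langle X_j^*u-y,v\rangle=\langle u,K^*v\rangle_j-\langle u,K^*v\rangle$, so (3.2) gives $\|X_j^*u-y\|\le Ch_j^2$. Hence the quadratic form of the symmetric operator $K_j^*K_j-X_jX_j^*$ is $O(h_j^2)$ on unit vectors. ∎

The following discrepancy appears in both the upper and the lower bounds:

$$
\Delta(I,J)=\sup\bigl\{\,\bigl|\|f\|_I^2-\|f\|_J^2\bigr|:\ f\in\mathcal H,\ \|f\|_{H^2}\le1\bigr\}.
$$

Let $n_l$ be the number of dyadic cubes of side $s_l$ that contain a node fractional for $\theta_0$, and put $\eta=h^{d/2}s^{2-d/2}$. Note that $h^2\le\eta\le1$.

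**Lemma 3.2.** *The operator $B$ is well defined, $\|B\|\le1$, and*

$$
\|Bf-f\|_I\le C\eta\,\|f\|_{H^2},\qquad f\in\mathcal H, \tag{3.3}
$$

$$
\Delta(I,J)\le C\Bigl(h^2+h^d\sum_{l=1}^Ls_l^{2-d/2}\sqrt{n_l}+h^dn_L\Bigr). \tag{3.4}
$$

*In particular,*

$$
\Delta(I,J)\le C\bigl(\eta+\min\{\mu(I),(h/s)^d\}\bigr). \tag{3.5}
$$

*Proof.* The coarse basis functions are nonnegative and sum to at most one. Thus $(B_0v)^2\le B_0(v^2)$, and (2.1) gives

$$
\|B_0v\|_I^2\le h^d\sum_{y\in I}B_0(v^2)(y)=\|v\|_{\theta_0}^2. \tag{3.6}
$$

For $f\in\mathcal H$, the function $B_0f$ is the coarse interpolant of $f$ evaluated on $I$. Applying (3.1) on each coarse element yields

$$
\|B_0f-f\|_I\le Ch^2|f|_{H^2}. \tag{3.7}
$$

Now let $l\ge1$. By (2.3), every affine function $q$ satisfies

$$
\sum_{\Phi_Q}\theta_l\,q^2=\sum_{\Phi_Q}\theta_{l-1}\,q^2.
$$

In particular, if $q$ vanishes at the nodes of $\Phi_Q$ where $\theta_l>0$, then it vanishes on all of $\Phi_Q$. So $B_l$ is well defined and reproduces affine functions on $\Phi_Q$. On $\Phi_Q$ it is an orthogonal projection followed by an isometry. Elsewhere the weights are unchanged, and therefore $\|B_l\|\le1$. Since $\theta_L\le1$, also $\|\iota\|\le1$, and hence $\|B\|\le1$.

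On $\Phi_Q$ we have $B_lf-f=B_l(f-q)-(f-q)$ for every affine $q$. By (2.3) and (3.1),

$$
\|B_lf-f\|_{\theta_{l-1}}^2\le Ch^d\sum_Qs_l^{4-d}|f|_{H^2(Q)}^2=Ch^ds_l^{4-d}|f|_{H^2}^2.
$$

Insert this and (3.7) in the identity

$$
Bf-f=\sum_{l=0}^LB_0\cdots B_{l-1}(B_lf-f).
$$

Since $d<4$, the resulting geometric sum is bounded by a multiple of its last term. This proves (3.3).

Next let $\|f\|_{H^2}\le1$ and $g=f^2\in\mathcal H$. The equality in (3.6), together with (3.7) for $g$, shows that $\bigl|\|f\|_{\theta_0}^2-\|f\|_I^2\bigr|\le Ch^2$. At level $l$, at most $n_l$ of the sets $\Phi_Q$ are nonempty. Subtracting an affine function from $g$ on each of them, we get

$$
\bigl|\|f\|_{\theta_l}^2-\|f\|_{\theta_{l-1}}^2\bigr|\le Ch^ds_l^{2-d/2}\sum_{\Phi_Q\ne\emptyset}|g|_{H^2(Q)}\le Ch^ds_l^{2-d/2}\sqrt{n_l}.
$$

At most $m_dn_L$ nodes are fractional for $\theta_L$, so $\bigl|\|f\|_J^2-\|f\|_{\theta_L}^2\bigr|\le Ch^dn_L$. This proves (3.4).

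Finally, suppose that $x$ is fractional for $\theta_0$. Then some fine element has both $x$ and a node of $I$ as vertices. This element lies in the inactive domain. Since $x$ is not full, the interior of the element lies in the numerical boundary. Each fine element has exactly one coarse vertex, so there are at most $\mu(I)h^{-d}$ fractional nodes. Thus $n_l\le\min\{\mu(I)h^{-d},s_l^{-d}\}$, and (3.5) follows from (3.4). ∎

**Lemma 3.3.** *Write $G_J=\beta+A^2$ with $A$ symmetric positive semidefinite. Let $\|B\|\le1$, and put $\widetilde G=\beta+BA^2B^*$ and $F=AEA$. Then*

$$
\widetilde G^{-1}\le S_k\le\bigl(1+(\|F\|/\beta)^k\bigr)\widetilde G^{-1}.
$$

*Proof.* Put $W=BA$ and $N=G_J-F=\beta+W^*W$. Since $T=AG_J^{-1}A$, formula (2.4) and the Woodbury identity give

$$
\beta S_k=1-W\sum_{i<k}(G_J^{-1}F)^iG_J^{-1}\,W^*,\qquad \beta\widetilde G^{-1}=1-WN^{-1}W^*.
$$

We have $0\le F\le G_J-\beta$. The series $N^{-1}=\sum_{i\ge0}(G_J^{-1}F)^iG_J^{-1}$ therefore converges, and its terms are symmetric positive semidefinite. Consequently,

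$$
S_k-\widetilde G^{-1}=\beta^{-1}WRW^*,\qquad R=(G_J^{-1}F)^kN^{-1}\ge0.
$$

Since $W^*\widetilde GW=\beta W^*W+(W^*W)^2\le N^2$,

$$
\begin{aligned}
\|\widetilde G^{1/2}WRW^*\widetilde G^{1/2}\|&=\|R^{1/2}W^*\widetilde GWR^{1/2}\|\le\|NRN\|\\
&=\|(F-FG_J^{-1}F)(G_J^{-1}F)^{k-1}\|\le\|F\|^k\beta^{1-k}.
\end{aligned}
$$

The last step uses $0\le FG_J^{-1}F\le F$. Dividing by $\beta$ proves the lemma. ∎

*Proof of Theorem 2.3.* Let $Xv$ and $Yv$ be the restrictions of $K^*v$ to $I$ and $J$. The operators $X$ and $Y$ are uniformly bounded. Lemma 3.1 and the definition of $\Delta$ give

$$
\begin{gathered}
G_I=\beta+XX^*+O(h^2),\qquad G_J=\beta+YY^*+O(h^2),\\
\|X^*X-Y^*Y\|\le\Lambda^2\Delta(I,J).
\end{gathered} \tag{3.8}
$$

By (3.3), $\|BY-X\|\le C\eta$. Hence $\|\widetilde G-G_I\|\le C\eta$. Both operators are bounded below by $\beta$, so

$$
d_\sigma(\widetilde G^{-1},G_I^{-1})\le C\eta/\beta.
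$$

Since $0\le E\le1$, we also have

$$
\|F\|=\|E^{1/2}A^2E^{1/2}\|\le\|Y^*Y-(BY)^*BY\|+Ch^2\le C\bigl(\Delta(I,J)+\eta\bigr).
$$

By Lemma 3.3, $S_k$ is symmetric positive definite and $d_\sigma(S_k,\widetilde G^{-1})\le(\|F\|/\beta)^k$. The triangle inequality and (3.5) now give (2.6). ∎

*Proof of the upper bound in Theorem 2.4.* The choice $s=2h$ gives a rule of range $h$ and the bound $C\beta^{-k}(h^2+\mu^k)$.

Alternatively, put $t=\min\{r,s_*\}\in[h,1]$, and let $s$ be the largest dyadic number not exceeding $t+h$. Then $2h\le s\le1$ and $t/2\le s\le2t$, and the rule has range $s-h\le r$. By (2.6) and (2.7), the error is at most $C\beta^{-k}\bigl(h^{k\gamma}+(h/r)^{dk}\bigr)$. Take the better of the two choices. ∎

*Proof of the upper bound in Theorem 2.5.* In this proof, constants may also depend on $M$ and $\beta$. Run Algorithm 2.2 with $s$ the largest dyadic number not exceeding $r+h$. By (R1) and (3.4),

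$$
\Delta(I,J)\le C\Bigl(h^2+h^d\sum_{l=1}^Ls_l^{5/2-d}+h^ds^{1-d}\Bigr)\le C(h^2+h^dr^{1-d}),
$$

because the middle term is $O(h^d)$ for $d\le2$ and $O(h^{5/2})$ for $d=3$.

We use a different prolongation $\widehat B$. For $y\in I$, choose a coarse element as in (R2). Its vertices are full, so they belong to $J$. Let $(\widehat Bv)(y)$ be the value at $y$ of the multilinear polynomial that interpolates $v$ at these vertices.

The coefficients of this extrapolation are bounded, and each coarse node is used for boundedly many $y$. Hence $\|\widehat B\|\le C$. Apply (3.1) on cubes in $\overline\Omega$ of side $O(h)$, each containing a node $y$ and its element. These cubes have bounded overlap, so $\|\widehat Bf-f\|_I\le Ch^2|f|_{H^2}$. It follows that $\|\widehat BY-X\|\le Ch^2$.

Let $\widehat S=\beta^{-1}(1-\widehat BT\widehat B^*)$. By (3.8) and the Woodbury identity,

$$
\beta(\widehat S-G_I^{-1})=X(\beta+X^*X)^{-1}X^*-\widehat BY(\beta+Y^*Y)^{-1}Y^*\widehat B^*+O(h^2).
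$$

The right side has norm at most $C(h^2+\Delta(I,J))\le C(h^2+h^dr^{1-d})$, which is $O(h)$. Since $\|G_I\|\le C$, the symmetric operator $\widehat S$ is positive definite for small $h$, and the same bound holds for $d_\sigma(\widehat S,G_I^{-1})$. ∎

## 4. Lower bounds

Throughout this section $h\le1/64$. All the inactive sets we use contain

$$
I_0=\mathcal N_j\cap Q_0,\qquad Q_0=[1/4,3/8]^d.
$$

Besides $\Delta$, we need a measure of what the nodes in $J$ fail to detect:

$$
\Gamma(I,J)=\sup\{\|g\|_I:\ g\in\mathcal H,\ \|g\|_{H^2}\le1,\ g=0\text{ on }J\}.
$$

**Proposition 4.1.** *If $I\supseteq I_0$, then for every $J\subseteq\mathcal N_{j-1}$,*

$$
e_k(I,J)\ge c\,\bigl(h^2+\Delta(I,J)^k+\Gamma(I,J)\bigr).
$$

*Proof.* All constants in this proof depend only on $d$ and $k$. The quantities $\Delta$ and $\Gamma$ are bounded, so it suffices to consider a map $\mathfrak T$ whose worst-case spectral distance $\varepsilon$ is at most one.

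If $|\ln z|\le\varepsilon$, then $|z-1|\le2\varepsilon$. The numerical radius of $S-G_I^{-1}$ is therefore at most $2\varepsilon/\beta$. Hence, for every admissible $K$,

$$
\beta\|S-G_I^{-1}\|\le4\varepsilon. \tag{4.1}
$$

*Test operators.* Let $\psi=2^{d/2}\prod_i\sin\pi x_i$. On every level $l$, its interpolant $\psi_l$ satisfies $\|\psi_l\|_l=1$. For $\phi\in\mathcal H$ define

$$
Ku=\sqrt\beta\,\langle u,\phi\rangle\,\psi,\qquad K_lu=\sqrt\beta\,\langle u,\phi\rangle_l\,\psi_l.
$$

By (3.2) and the interpolation estimates for $\psi$, there is $c_0>0$ such that Condition 2.1 holds with constant one whenever $\|\phi\|_{H^2}\le c_0$. We choose $c_0$ so small that also $\|\phi\|_{L^\infty}\le1$. Then

$$
G_I=\beta(1+\phi\otimes\phi)\ \text{ on }V(I),\qquad G_J=\beta(1+\phi\otimes\phi)\ \text{ on }V(J),
$$

where $(f\otimes g)v=\langle v,g\rangle f$ in the respective inner product.

Let $\phi_0$ be the positive multiple of $\psi$ with $\|\phi_0\|_{H^2}=c_0/2$. Since $I\supseteq I_0$, we have $\|\phi_0\|_I\ge2c_1$ for some $c_1>0$. Choose $0<c_2\le c_0/2$ so that $\|g\|_{H^2}\le c_2$ implies $\|g\|_{L^\infty}\le c_1$. Fix $g\in\mathcal H$ with $\|g\|_{H^2}\le c_2$.

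*The term $\Delta^k$.* Let $\phi$ be one of $\phi_0$, $\phi_0+g$, $\phi_0-g$, and put

$$
m=\|\phi\|_I^2\in[c_1^2,1],\qquad m'=\|\phi\|_J^2\in[0,1].
$$

For $t\in[0,1]$, the test operator associated with $\sqrt t\,\phi$ has

$$
\beta G_J^{-1}=1-\frac{t}{1+tm'}\,\phi\otimes\phi,\qquad \beta G_I^{-1}\phi=\frac{\phi}{1+tm}.
$$

Since $\mathfrak T$ has degree at most $k$, there is a polynomial $P$ of degree at most $k$ such that $\beta\langle S\phi,\phi\rangle_I/m=P(t)/(1+tm')^k$. By (4.1),

$$
|P(t)-w(t)|\le2^{k+2}\varepsilon\quad\text{on }[0,1],\qquad w(t)=\frac{(1+tm')^k}{1+tm}.
$$

The function $w$ is the sum of $(1-m'/m)^k/(1+tm)$ and a polynomial of degree less than $k$. Hence

$$
|w^{(k+1)}(t)|=\frac{(k+1)!\,m\,|m-m'|^k}{(1+tm)^{k+2}}\ge c\,|m-m'|^k.
$$

Take the finite difference of order $k+1$ with step $1/(k+1)$. It annihilates $P$, and on $w$ it equals $(k+1)^{-k-1}w^{(k+1)}(\tau)$ for some $\tau\in[0,1]$. We conclude that $|m-m'|^k\le C\varepsilon$.

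The quadratic form $\delta(f)=\|f\|_I^2-\|f\|_J^2$ satisfies

$$
2\delta(g)=\delta(\phi_0+g)+\delta(\phi_0-g)-2\delta(\phi_0).
$$

Thus $|\delta(g)|^k\le C\varepsilon$. Taking the supremum over $g$ gives $\Delta(I,J)^k\le C\varepsilon$.

*The term $\Gamma$.* Suppose in addition that $g=0$ on $J$. The test operators for $\phi_0\pm g$ have the same coarse minor, and hence the same preconditioner. By (4.1), their fine minors $G_\pm$ satisfy $\|G_+^{-1}-G_-^{-1}\|\le8\varepsilon/\beta$. Since $\|G_\pm\|\le2\beta$, it follows that $\|G_+-G_-\|\le32\beta\varepsilon$. On the other hand,

$$
\|G_+-G_-\|=2\beta\,\|\phi_0\otimes g+g\otimes\phi_0\|\ge2\beta\,\|\phi_0\|_I\|g\|_I.
$$

Therefore $\Gamma(I,J)\le C\varepsilon$.

*The term $h^2$.* The function $h^2\prod_i\sin(\pi x_i/(2h))$ is uniformly bounded in $\mathcal H$ and vanishes at all coarse nodes. It has modulus $h^2$ at the centers of the $(16h)^{-d}$ coarse elements in $Q_0$, and these centers belong to $I$. Thus $\Gamma(I,J)\ge ch^2$. ∎

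We now construct inactive sets for which $\Delta$ and $\Gamma$ cannot both be small. For dyadic $\ell\in[2h,1/16]$, let

$$
Z_\ell=\ell\mathbb Z^d\cap[1/2,3/4]^d,\qquad\text{so that}\qquad(4\ell)^{-d}\le|Z_\ell|\le\ell^{-d}.
$$

If $Z\subseteq Z_\ell$, the numerical boundary for $I_0\cup Z$ lies within distance $2h$ of $\partial Q_0\cup Z$. Hence, for some $C_1=C_1(d)$,

$$
\mu(I_0\cup Z)\le C_1\bigl(h+(h/\ell)^d\bigr). \tag{4.2}
$$

**Lemma 4.2.** *Let $I=I_0\cup Z_\ell$. For every $J\subseteq\mathcal N_{j-1}$,*

$$
\Delta(I,J)\ge c\,(h/\ell)^d\qquad\text{or}\qquad\Gamma(I,J)\ge c\,h^{d/2}\ell^{2-d/2}.
$$

*Proof.* Put $n=|Z_\ell|$. The $n$ open cubes of side $\ell$ centered at the points of $Z_\ell$ are disjoint and lie in $[7/16,13/16]^d$.

Suppose that at least $3n/4$ of them contain a node of $J$. Fix $\chi\in C_0^\infty(\Omega)$ equal to one on $[7/16,13/16]^d$ and to zero on $Q_0$. Then

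$$
\|\chi\|_J^2-\|\chi\|_I^2\ge\tfrac34n(2h)^d-nh^d\ge\tfrac12nh^d,
$$

which gives the first alternative.

Otherwise, the set $Z$ of centers of the cubes that miss $J$ has more than $n/4$ points. Fix $\zeta\in C_0^\infty((-1/2,1/2)^d)$ with $\zeta(0)=1$, and put

$$
g(x)=\ell^2\sum_{z\in Z}\zeta\bigl((x-z)/\ell\bigr).
$$

This function vanishes on $J$. It satisfies $\|g\|_{H^2}^2\le Cn\ell^d\le C$ and $\|g\|_I^2\ge nh^d\ell^4/4$, which gives the second alternative. ∎

The next lemma shows that a rule of limited range cannot balance the mass of separated nodes.

**Lemma 4.3.** *Consider a rule of range $r\le1/8$. Let $Z\subset[1/4,3/4]^d$ be a set of fine nodes outside $I_0$, with mutual distances greater than $2r$. Then some set $I$ with $I_0\subseteq I\subseteq I_0\cup Z$ satisfies*

$$
\Delta(I,J(I))\ge c\,|Z|\,h^d.
$$

*Proof.* Fix $\chi\in C_0^\infty(\Omega)$ equal to one on $[1/8,7/8]^d$, and put $\omega(I)=\|\chi\|_I^2-\|\chi\|_{J(I)}^2$.

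Adding $z\in Z$ to the inactive set can change the status of a coarse node only within distance $r$ of $z$. These neighborhoods are disjoint, and $\chi=1$ on them. Consequently there are integers $\kappa_z$ such that, for all $Z'\subseteq Z$,

$$
\omega(I_0\cup Z')=\omega(I_0)+h^d\sum_{z\in Z'}(1-2^d\kappa_z).
$$

Each summand is an odd integer. Split $Z$ into $Z^+$ and $Z^-$ according to its sign. Then

$$
\omega(I_0\cup Z^+)-\omega(I_0\cup Z^-)\ge|Z|\,h^d,
$$

so one of these two sets has the required property. ∎

*Proof of the lower bound in Theorem 2.4.* The term $h^2$ comes from Proposition 4.1, applied to any of the sets below.

Set $C_0=2\cdot32^dC_1$, and choose $h_*\le1/64$ so that $s_*\le1/64$ for $h\le h_*$. Put $t=\min\{r,s_*\}$. Let $\ell$ be the smallest dyadic number with

$$
\ell>2t\qquad\text{and}\qquad C_1(h/\ell)^d\le\mu/2.
$$

Using $\mu\ge C_0h$, we find

$$
2h<\ell\le\max\{4t,\ 2h(2C_1/\mu)^{1/d}\}\le1/16.
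$$

Since $(h/t)^d=\max\{(h/r)^d,h^\gamma\}$, it follows that $(h/\ell)^d\ge c\nu$. By (4.2), every set between $I_0$ and $I_0\cup Z_\ell$ belongs to $\mathfrak F_\mu$. Fix a rule of range $r$.

If $t=r$, Lemma 4.3 applies with $Z=Z_\ell$. Together with Proposition 4.1, it gives $I\in\mathfrak F_\mu$ such that $e_k(I,J(I))\ge c(h/\ell)^{dk}\ge c\nu^k$.

If $t=s_*$, then $\ell>s_*$, and (2.7) shows that $h^{d/2}\ell^{2-d/2}\ge(h/\ell)^{dk}$. For $I=I_0\cup Z_\ell$, either alternative in Lemma 4.2 then gives the same bound through Proposition 4.1. ∎

*Proof of the lower bound in Theorem 2.5.* We use sets obtained from $I_0$ by adding nodes of $\{3/8+h\}\times[1/4,3/8]^{d-1}$. Their fractional nodes lie within distance $2h$ of $\partial Q_0$, and all coarse nodes in the interior of $Q_0$ are full. These sets therefore belong to $\mathfrak R_{M_0}$ for some $M_0=M_0(d)$. Proposition 4.1 supplies the term $h^2$.

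Let $d\ge2$. If $r>1/32$, then $h^dr^{1-d}\le Ch^2$ and we are done. If $r\le1/32$, take the dyadic $\ell\in(2r,4r]$, and put

$$
Z=\{3/8+h\}\times(\ell\mathbb Z\cap[1/4,3/8])^{d-1}.
$$

Then $|Z|\ge cr^{1-d}$, so Lemma 4.3 and Proposition 4.1 give the result.

Let $d=1$. We show that $\Delta(I_0,J)\ge ch$ for every $J$. Put $U=[1/16,1/8]\cup[1/2,3/4]$.

If $J$ meets $U$, use a fixed $\chi\in C_0^\infty(\Omega)$ equal to one on $U$ and to zero on $Q_0$. Then $\|\chi\|_J^2-\|\chi\|_{I_0}^2\ge2h$.

Otherwise, use a fixed smooth $\chi$ equal to one on $[1/8,1/2]$ and supported in $[1/16,3/4]$. Since $|I_0|=1+1/(8h)$ is odd, the difference $\|\chi\|_J^2-\|\chi\|_{I_0}^2$ is an odd multiple of $h$. Proposition 4.1 completes the proof. ∎

**Remark 4.4.** The test operators also show that the order $1/2$ cannot be raised for the two-grid preconditioners of [4] themselves. Take $I=I_0$ and $\phi=\phi_0$. For both preconditioners, $\beta S\phi-\phi$ lies in the span of the basis functions of the full nodes, so it vanishes on $\partial Q_0$. In contrast, $\beta G_I^{-1}\phi-\phi=-m\phi/(1+m)$, where $m=\|\phi\|_I^2$. There are at least $ch^{1-d}$ fine nodes on $\partial Q_0$, and hence $\beta\|S-G_I^{-1}\|\ge c\sqrt h$.

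**Remark 4.5.** The barriers below order two are specific to principal minors, in which every retained coarse node has its full weight. Suppose one instead restricts $K_{j-1}^*K_{j-1}\operatorname{diag}(\theta_0)+\beta$ to $V(\theta_0)$ and uses $B=B_0$. Then the term $h^dn_L$ in (3.4) is absent, and the proof of Theorem 2.3 with $L=0$ and $k=1$ gives $Ch^2/\beta$. The coarse problem is then no longer a system of the original type.

## 5. Analysis of the multigrid preconditioner

Let $k=1$, so that $\gamma=4d/(d+4)$. Start from any inactive set $I^{(j_{\max})}$ on a finest level $j_{\max}\ge1$. Obtain $I^{(j-1)}$ from $I^{(j)}$ by Algorithm 2.2, taking for $s$ the largest dyadic number not exceeding $h_j^{1-\gamma/d}+h_j$. Let $G^{(j)}$ and $B^{(j)}$ be the corresponding minors and prolongations, and define

$$
\mathfrak T_j(R)=B^{(j)}RB^{(j)*}+\beta^{-1}\bigl(1-B^{(j)}B^{(j)*}\bigr),\qquad\mathfrak N_j(R)=2R-RG^{(j)}R.
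$$

We use the W-cycle of [4, 5]:

$$
\mathcal Z_0=(G^{(0)})^{-1},\qquad
\mathcal Z_j=\begin{cases}\mathfrak N_j(\mathfrak T_j(\mathcal Z_{j-1})),&0<j<j_{\max},\\ \mathfrak T_j(\mathcal Z_{j-1}),&j=j_{\max}.\end{cases}
$$

By Theorem 2.3 and (2.7), there is $C_2=C_2(d,\Lambda)$ such that

$$
d_\sigma\bigl(\mathfrak T_j((G^{(j-1)})^{-1}),(G^{(j)})^{-1}\bigr)\le a_j:=C_2\beta^{-1}h_j^\gamma. \tag{5.1}
$$

**Theorem 5.1.** *Assume Condition 2.1 and $C_2\beta^{-1}h_0^\gamma\le1/50$. For every $j_{\max}\ge1$ and every inactive set on that level, $\mathcal Z_{j_{\max}}$ is symmetric positive definite, and*

$$
d_\sigma\bigl(\mathcal Z_{j_{\max}},(G^{(j_{\max})})^{-1}\bigr)\le5C_2\,\beta^{-1}h_{j_{\max}}^{4d/(d+4)}.
$$

*Proof.* Since $\|B^{(j)}\|\le1$, the constant term of $\mathfrak T_j$ is positive semidefinite, and it is positive definite on the kernel of $B^{(j)*}$. Hence $\mathfrak T_j$ preserves symmetric positive definiteness. It also preserves inequalities of the form $e^{-t}R'\le R\le e^tR'$ with $t\ge0$, so it does not increase $d_\sigma$.

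We claim that $d_\sigma(\mathcal Z_j,(G^{(j)})^{-1})\le a_j$ for $j<j_{\max}$. This is clear for $j=0$. Suppose it holds on level $j-1$, and put $R=\mathfrak T_j(\mathcal Z_{j-1})$. Since $a_{j-1}\le4a_j$, inequality (5.1) gives

$$
t:=d_\sigma\bigl(R,(G^{(j)})^{-1}\bigr)\le a_{j-1}+a_j\le5a_j\le1/10. \tag{5.2}
$$

Each eigenvalue $\lambda$ of $G^{(j)}R$ is real and satisfies $|1-\lambda|\le e^t-1\le1.1\,t$. The corresponding eigenvalue of $G^{(j)}\mathfrak N_j(R)$ is $1-(1-\lambda)^2$. Thus $\mathfrak N_j(R)$ is symmetric positive definite, and its distance to $(G^{(j)})^{-1}$ is at most $2t^2\le50a_j^2\le a_j$. This proves the claim. On the finest level, (5.2) is the asserted bound. ∎

Unlike the multigrid theorem of [4], this result needs no hypothesis on the numerical boundaries at any level.

## 6. Conclusions

For uniform multilinear grids on the unit cube and fixed $\beta$, we have found the exact worst-case order of preconditioners that access the operator through one coarse principal minor. With one solve, the order $1/2$ of [4] can be raised to $4d/(d+4)$ without any assumption on the inactive set, and no further. No fixed number of solves gives order two for all inactive sets. Order two is attainable with two solves when $\mu(I)=O(h)$. It is attainable with one solve for sets of Lipschitz type when $d\ge2$, provided that the coarsening is nonlocal.

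Our upper and lower bounds do not match in their dependence on $\beta$, and the lower bounds do not exclude a higher order for a particular operator such as $(-\Delta)^{-1}$. We have not tested the construction numerically, so its efficiency at moderate mesh sizes remains to be assessed.

## References

[1] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] P. J. Davis, *A construction of nonnegative approximate quadratures*, Math. Comp., 21 (1967), pp. 578–582.

[4] A. Drăgănescu, *Multigrid preconditioning of linear systems for semismooth Newton methods applied to optimization problems constrained by smoothing operators*, arXiv:1106.0090.

[5] A. Drăgănescu and T. F. Dupont, *Optimal order multilevel preconditioners for regularized ill-posed problems*, Math. Comp., 77 (2008), pp. 2001–2038.

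[6] A. Drăgănescu and C. Petra, *Multigrid preconditioning of linear systems for interior point methods applied to a class of box-constrained optimal control problems*, SIAM J. Numer. Anal., 50 (2012); arXiv:1004.0382.

[7] A. Drăgănescu and J. Saraswat, *Optimal-order preconditioners for linear systems arising in the semismooth Newton solution of a class of control-constrained problems*, SIAM J. Matrix Anal. Appl., 37 (2016); arXiv:1411.6065.

[8] R. H. W. Hoppe and R. Kornhuber, *Adaptive multilevel methods for obstacle problems*, SIAM J. Numer. Anal., 31 (1994), pp. 301–323.

[9] R. Kornhuber, *Monotone multigrid methods for elliptic variational inequalities I*, Numer. Math., 69 (1994), pp. 167–184.

[10] C. Litterer and T. Lyons, *High order recombination and an application to cubature on Wiener space*, Ann. Appl. Probab., 22 (2012), pp. 1301–1327.

[11] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, Berlin, 1988.

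[12] M. Porcelli, V. Simoncini, and M. Tani, *Preconditioning of active-set Newton methods for PDE-constrained optimal control problems*, SIAM J. Sci. Comput., 37 (2015); arXiv:1407.1144.
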